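\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Optimal Unbiased Estimation from Conditionally Masked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional masking protects a sensitive numerical variable by replacing each value, with probability $p$, by the value of another individual, and adding noise to it otherwise. Ghatak and Roy found an unbiased estimator of the underlying continuous distribution function for known normal noise and $p>1/2$. We give one for every $0<p<1$ and every noise law without an atom at zero. It does not use the noise law, and it attains the exact asymptotic minimax risk for unknown noise. For known noise we construct a second estimator, also exactly unbiased, and prove that it is asymptotically efficient whenever the noise has a density. Its asymptotic variance is strictly smaller than that of the Ghatak--Roy estimator for every continuous distribution and at every point. We also obtain confidence intervals, exact confidence bands and limit laws for quantiles. The results use the dependence between the masked records.
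\end{abstract}

\section{Introduction}

An agency that releases incomes or medical measurements has to hide the individual values, while its users still need the distribution curve and the quantiles. Two classical devices are data swapping, due to Dalenius and Reiss (1982) \cite{DR}, and the addition of noise, studied by Fuller (1993) \cite{F}. Ghatak and Roy (2018) \cite{GR} combined them under the name of conditional masking: a record receives the value of a randomly chosen other record with probability $p$, and is perturbed by noise otherwise. Their main result \cite[Theorem 2.2]{GR} says that, for $N(0,\sigma^2)$ noise and $p>1/2$, the masked values $Z_1,\dots,Z_n$ give the unbiased estimator
\begin{equation}\label{T1}
T_1(x)=\frac1n\sum_{j=1}^n g_x(Z_j),\qquad
g_x(z)=\frac1p\sum_{t=0}^\infty\Big(-\frac{1-p}{p}\Big)^t\Phi_{\sigma\sqrt t}(x-z),
\end{equation}
of the true distribution function $G(x)$. Here $\Phi_a$ is the $N(0,a^2)$ distribution function and $\Phi_0=\I_{[0,\infty)}$. They name other noise laws and confidence intervals as remaining difficulties.

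A single masked value has the law of a partially contaminated observation. Independent observations of this kind were studied by Hesse (1995) \cite{H} and by Lepski and Willer (2017) \cite{LW}. The latter estimate the density when $|p+(1-p)\hat Q|$ is bounded away from zero, $\hat Q$ being the known characteristic function of the noise. This includes normal noise for every $p$, so the restriction $p>1/2$ by itself is not a serious obstacle. For distribution functions, Dattner, Goldenshluger and Juditsky (2011) \cite{DGJ} found minimax deconvolution rates, and Kaiser (2025) \cite{K1,K2} developed Neumann sums, which give unbiased estimators in certain cases. All these methods invert the law of one observation. We shall see that for every $p<1/2$ this law can fail to determine $G$.

The masked values are, however, not independent, although they are treated as such in \cite{GR}. Two records may copy the same individual, which leaves a visible tie. An individual may also appear once exactly and once with noise, which leaves a hidden pair. In this paper we use both effects to improve the theorem of Ghatak and Roy in three ways.
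\begin{enumerate}
\item[(i)] Unbiased estimation is possible for every $p$ and every noise law without an atom at zero, even an unknown one, with variance at most $e/(2np^2)$.
\item[(ii)] For every known noise density we find the smallest possible asymptotic variance, and attain it with an exactly unbiased estimator. For unknown noise we find the exact minimax constant.
\item[(iii)] The estimator $T_1$ never attains the bound, and the factor it loses is unbounded.
\end{enumerate}

The main difficulty is the lower bound, because the likelihood is a sum over all hidden pairings. This resembles the broken sample problem of DeGroot and Goel (1980) \cite{DG} and Bai and Hsing (2005) \cite{BH}; see also Jiao, Wu and Xu (2025) \cite{JWX}. The closest result is that of Harchaoui, Liu and Pal (2020) \cite{HLP}. They show, under integrability and spectral gap conditions, that the conditional mean of an average given a completely broken sample is asymptotically linear. Here the pairing is partial, and the user cannot tell which untied values are noisy. We obtain the linearity that we need, without such conditions, from two exact identities. They are switchings, in the sense familiar from random graphs \cite{MW}. The efficient estimator uses known ideas from simulation: a growing number of control variates \cite{PS}, with coefficients fitted on a separate part of the sample \cite{AW}.

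Section 2 describes the model and states the results. Section 3 evaluates the constants, and Section 4 concludes. The proofs are in the Appendix.

\section{Basic Problem}

Let $n\ge3$, $0<p<1$ and $q=1-p$. The true values $X_1,\dots,X_n$ are i.i.d.\ with unknown distribution function $G$. As in \cite[Section 2]{GR}, $G$ is continuous, unless we say otherwise. The noises $Y_1,\dots,Y_n$ are i.i.d.\ with a law $Q$ such that $Q(\{0\})=0$, and $W_i=X_i+Y_i$. Each record $i$ chooses a source $\tau(i)$, which equals $i$ with probability $q$ and each $j\neq i$ with probability $p/(n-1)$. All the $X_i$, $Y_i$ and $\tau(i)$ are independent. The released vector $Z$ is given by
\begin{equation}\label{model}
Z_i=\begin{cases}X_{\tau(i)}&\text{if }\tau(i)\ne i,\\ W_i&\text{if }\tau(i)=i.\end{cases}
\end{equation}
For normal $Q$ this is the model of \cite{GR}. The value of $p$ is known, and it is fixed in all limits. Put
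\[
B_j=\I\{\tau(j)\ne j\},\qquad M_j=\#\{i\ne j:\tau(i)=j\}.
\]
Thus individual $j$ contributes $M_j$ copies of $X_j$ and $1-B_j$ copies of $W_j$. We write
\[
\kappa_n=P\Big[\mathrm{Bin}\Big(n-1,\frac p{n-1}\Big)\ge2\Big],\qquad
\kappa=\lim_n\kappa_n=1-(1+p)e^{-p},\qquad s=pe^{-p}.
\]

\subsection{Estimation with Unknown Noise}

Call a released value \emph{tied} if it occurs at least twice. Let $R_1,\dots,R_N$ be the distinct tied values, in order of first appearance, and let $G_k$ be the empirical distribution function of $R_1,\dots,R_k$.

\begin{thm}\label{th:ties}
For all $n,p,G,Q$ as above and all $x$,
\[
T_0(x)=\frac12+\frac1{n\kappa_n}\sum_{l=1}^N\Big(\I\{R_l\le x\}-\frac12\Big)
\]
is an unbiased estimator of $G(x)$, and
\[
\Var T_0(x)\le\frac1{4n\kappa_n}\le\frac{e}{2np^2}.
\]
Given $N$, the tied values are i.i.d.\ with distribution $G$. Hence on $\{N\ge1\}$ the Kolmogorov confidence band around $G_N$ has exactly its nominal conditional level, and
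\[
P\Big[\sup_x|G_N(x)-G(x)|>t\ \Big|\ N\Big]\le2e^{-2Nt^2},\qquad t>0.
\]
\end{thm}

\paragraph*{\emph{Note}} No inversion of the law of $Z_1$ can give this theorem, even for known $Q$. The $2\pi$-periodic function with $\Delta(t)=1-2|t|/\pi$ on $[-\pi,\pi]$ is the characteristic function of a law on the odd integers. For $p<1/2$, take $a=3-4p$ and $\hat Q(t)=(a\Delta(t)+\Delta(at))/(a+1)$. On $[\pi/a,\min(\pi,2\pi/a)]$ we have $\hat Q=(a-3)/(a+1)=-p/q$. Let $t_0$ be the midpoint of this interval, and let $g$ be a density whose characteristic function is supported close enough to $0$. Since $Z_1$ has characteristic function $(p+q\hat Q)\hat G$, the two densities $g(y)(1\pm\cos t_0y)$ give the same law to $Z_1$.

\subsection{Estimation of the Curve and Quantiles with Known Noise}

If $Q$ is known, the untied values can be used as well. We first define the variance that we aim for. Let $\omega=(M,B,X,Y)$ have independent components, with $M\sim\mathrm{Poisson}(p)$, $B\sim\mathrm{Bin}(1,p)$, $X\sim G$ and $Y\sim Q$, and let $W=X+Y$. For square integrable functions of $\omega$, put
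\begin{equation}\label{form}
\beta(\psi)=\frac{\Cov(\psi,M)}p,\qquad
\tilde\psi=\psi-E\psi-\beta(\psi)(M-B),\qquad
\V_G(\phi,\psi)=E[\tilde\phi\tilde\psi],
\end{equation}
and $\V_G(\psi)=\V_G(\psi,\psi)$. These definitions also make sense for discrete $G$. With $Kb(z)=Eb(z+Y)$, let
\begin{align*}
\psi_x&=\tfrac12+\kappa^{-1}\I\{M\ge2\}\big(\I\{X\le x\}-\tfrac12\big),\qquad u_0=\I\{M\ge2\}-\kappa,\\
u[b]&=\I\{M=1\}b(X)+(1-B)b(W)-\kappa^{-1}\I\{M\ge2\}(sb+qKb)(X).
\end{align*}
The function $\psi_x$ is the limiting contribution of one individual to $T_0(x)$. The function $u[b]$ compares the untied values with what the tied values predict for them. Both $u_0$ and $u[b]$ have mean zero under every $G$. Define
\begin{equation}\label{bound}
V_G(x)=\inf\big\{\V_G(\psi_x-cu_0-u[b]):\ c\in\mathbb R,\ b\text{ bounded and Borel}\big\}.
\end{equation}
The choice $b=0$, $c=(G(x)-\frac12)/\kappa$ shows that
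\begin{equation}\label{crude}
V_G(x)\le G(x)(1-G(x))/\kappa .
\end{equation}

We estimate the best $c$ and $b$ from the first few tied values. Let $k=\lfloor n^{1/3}\rfloor$, $d=\lceil\log n\rceil$ and $\Ev=\{N>k\}$. Fix a dense sequence $r_1,r_2,\dots$ in $\mathbb R$. Put $b_i=\I_{(-\infty,r_i]}$ and $u_i=u[b_i]$ for $i\ge1$, and $u=(u_0,\dots,u_d)^\top$. On $\Ev$, let $\hat\theta(x)$ be the minimiser, and $\hat V(x)$ the minimum, of the strictly convex quadratic
\begin{equation}\label{ridge}
\theta\longmapsto\V_{G_k}(\psi_x-\theta^\top u)+|\theta|^2/d,\qquad\theta\in\mathbb R^{d+1}.
\end{equation}

The values $R_1,\dots,R_k$ may have noisy copies hidden among the untied values, and exact unbiasedness requires a correction for them. Let $D_l$ be the individual with $X_{D_l}=R_l$, and set
\begin{gather*}
\gamma_l=P[B_{D_l}=0\mid\Ev]\quad(l\le k),\qquad
c_1=\frac{E[\#\{j:M_j=1\}\mid\Ev]}{E[N-k\mid\Ev]},\\
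c_2=\frac{E[\#\{j:B_j=0\}\mid\Ev]-\sum_{l\le k}\gamma_l}{E[N-k\mid\Ev]}.
\end{gather*}
These constants involve only the law of $\tau$, so they are known functions of $n$ and $p$. Define $U=(U_0,\dots,U_d)^\top$ by $nU_0=N-E[N\mid\Ev]$ and
\[
nU_i=\sum_{j:\,Z_j\text{ untied}}b_i(Z_j)-\sum_{l\le k}\gamma_lKb_i(R_l)-\sum_{l>k}(c_1b_i+c_2Kb_i)(R_l),\qquad i\ge1.
\]
Our estimator is
\[
T^*(x)=T_0(x)-\hat\theta(x)^\top U\ \text{ on }\Ev,\qquad T^*(x)=T_0(x)\ \text{ otherwise}.
\]
Outside $\Ev$ we put $\hat V(x)=1/(4\kappa_n)$. If $P[\Ev]=0$, the constants are not needed.

\begin{thm}\label{th:main}
Let $0<p<1$, let $Q$ be any known law with $Q(\{0\})=0$, and let $G$ be continuous.
\begin{enumerate}
\item[(i)] $E\,T^*(x)=G(x)$ for every $n\ge3$ and every $x$.
\item[(ii)] $n\Var T^*(x)\to V_G(x)$, and $\hat V(x)\to V_G(x)$ in probability.
\item[(iii)] $\sqrt n(T^*-G)$ converges weakly, in the uniform norm, to a centred Gaussian process with continuous paths and variance function $V_G$.
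\item[(iv)] If $G(\xi_\alpha)=\alpha\in(0,1)$ and $G'(\xi_\alpha)>0$, then $\hat\xi_\alpha=\inf\{x:T^*(x)\ge\alpha\}$ satisfies
\[
\sqrt n(\hat\xi_\alpha-\xi_\alpha)\Longrightarrow N\big(0,V_G(\xi_\alpha)/G'(\xi_\alpha)^2\big).
\]
\end{enumerate}
\end{thm}

In particular, $T^*(x)\pm1.96\,(\hat V(x)/n)^{1/2}$ is an asymptotic 95\% confidence interval whenever $V_G(x)>0$.

\subsection{Optimality of the Estimators}

The next theorem covers all estimators, including those that try to recover the hidden pairs. For $0<\delta<1$, let $\mathcal N_\delta$ be the set of distributions $H\ll G$ with $|dH/dG-1|\le\delta$.

\begin{thm}\label{th:lower}
Fix $p$ and $x$. In (i) and (ii), let $G$ be continuous and let $Q$ be known and have a density.
\begin{enumerate}
\item[(i)] If the estimators $T^{(n)}$ are unbiased for $H(x)$ under every continuous $H$, then
\[
\liminf_n\,n\Var_GT^{(n)}\ge V_G(x).
\]
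\item[(ii)] For every $\delta$, with the infimum taken over all estimators,
\[
\liminf_n\ \inf_T\sup_{H\in\mathcal N_\delta}nE_H(T-H(x))^2\ge V_G(x).
\]
The estimator $T^*$ attains this bound:
\[
\lim_{\delta\to0}\limsup_n\sup_{H\in\mathcal N_\delta}nE_H(T^*(x)-H(x))^2=V_G(x).
\]
\item[(iii)] If the noise is unknown, then
\[
\lim_n\ \inf_T\sup_{G,Q}\,nE_{G,Q}(T-G(x))^2=\frac1{4\{1-(1+p)e^{-p}\}},
\]
where $G$ ranges over the continuous laws and $Q$ over the laws with $Q(\{0\})=0$. The estimator $T_0$ attains this limit.
\end{enumerate}
\end{thm}

\subsection{Comparison with the Series Estimator}

We now return to the setting of \cite{GR}.

\begin{thm}\label{th:comp}
Let $Q=N(0,\sigma^2)$ and $p>1/2$.
\begin{enumerate}
\item[(i)] For every continuous $G$ and every $x$, $n\Var T_1(x)$ converges to
\[
V^{(1)}_G(x)=\Var g_x(Z_1)+p^2\Var g_x(X)+2pq\Cov(g_x(X),g_x(W)),
\]
and
\[
V_G^{(1)}(x)-V_G(x)\ \ge\ \kappa\Var(M\mid M\ge2)\Var g_x(X)\ >\ 0 .
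\]
If $G$ is uniform on $[0,1]$, then $V_G(x)/V_G^{(1)}(x)\to0$ as $x\downarrow0$.
\item[(ii)] $T_1(x)$ is the only bounded symmetric statistic that is unbiased for $G(x)$ under every finitely supported $G$.
\end{enumerate}
\end{thm}

The last two terms of $V_G^{(1)}$ would be absent for independent records. Part (ii) shows that the continuity assumption cannot simply be dropped. If unbiasedness is demanded for discrete laws too, symmetrising any bounded competitor returns $T_1$.

\subsection{Disclosure Risk}

Theorem \ref{th:ties} has a consequence for the agency. An intruder who looks for ties learns about $\kappa n$ true values exactly, and knows that they are true, however large the noise is. The ties do not name the owners of these values. Still, this disclosure is not measured by the distance between $Z_i$ and $X_i$, which is the criterion used in \cite{GR}.

\section{Numerical Illustration}

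The table below is computed from the formula for $\kappa$. It shows the approximate number of tied values for $n=2000$, the sample size simulated in \cite{GR}, and the minimax constant for unknown noise.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$p$&0.1&0.3&0.5&0.6&0.9\\\hline
$\kappa$&0.0047&0.0369&0.0902&0.1219&0.2275\\
$2000\,\kappa$&9&74&180&244&455\\
$1/(4\kappa)$&53.4&6.77&2.77&2.05&1.10\\\hline
\end{tabular}
\end{center}
For example, at $p=0.6$ the user obtains the exact confidence band of an unmasked sample of about 244 individuals, without knowing the noise law.

\section{Conclusion}

Conditional masking permits unbiased estimation of a continuous distribution curve at every swapping probability, and the noise need be neither normal nor known. When the noise has a known density, exact unbiasedness costs nothing asymptotically, since $T^*$ is locally minimax among all estimators.

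The estimators need unrounded data, so that ties do not arise by accident. The efficiency statements are asymptotic, and we have not tuned $k$ and $d$ for moderate samples. We do not claim that $V_G$ is the optimal variance for noise without a density.

\section{Appendix}

We write $\|\cdot\|_r$ for the $L^r$ norm, $G_*$ for the law of $W$, and $f=\I\{X\le x\}$. We abbreviate $\V_G$ to $\V$. Constants $C$ depend only on $p$.

\subsection{\underline{Proof of Theorem \ref{th:ties}}}
\begin{proof}
Since $G$ is continuous and $Q(\{0\})=0$, the $2n$ numbers $X_j,W_j$ are almost surely distinct. So the tied values are exactly the $X_j$ with $M_j\ge2$, and $N,D_1,\dots,D_N$ are functions of $\tau$. Given $\tau$, the $R_l=X_{D_l}$ are therefore i.i.d.\ with law $G$. This gives the exact band, and the tail bound is the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{M}. As $EN=n\kappa_n$, conditioning on $\tau$ gives $ET_0(x)=G(x)$ and
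\[
(n\kappa_n)^2\Var T_0(x)=G(x)(1-G(x))\,EN+(G(x)-\tfrac12)^2\Var N .
\]

The first variance bound follows once we know that $\Var N\le EN$. This is the usual negative dependence of occupancy numbers. For $j\ne l$, let $A=\{i\ne j:\tau(i)=j\}$. Given $A$, the records in $A$ do not choose $l$, and each record outside $A$ chooses independently, by a law that does not depend on $A$. So $P[M_l\ge2\mid A]$ decreases in $A$, while $\I\{M_j\ge2\}$ increases. By Harris's inequality the events $\{M_j\ge2\}$ and $\{M_l\ge2\}$ have nonpositive covariance, as required. Finally,
\[
\kappa_n\ge\binom{n-1}2\Big(\frac p{n-1}\Big)^2\Big(1-\frac1{n-1}\Big)^{n-3}
=\frac{p^2}2\Big(1-\frac1{n-1}\Big)^{n-2}\ge\frac{p^2}{2e}.\qedhere
\]
\end{proof}

The next lemma is used for both the upper and the lower bounds. It is a version of the classical Poisson approximation for urn models (see \cite{Ho}). Put $\omega_j=(M_j,B_j,X_j,Y_j)$ and
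\[
S_n\psi=n^{-1/2}\sum_{j=1}^n\big(\psi(\omega_j)-E\psi(\omega_j)\big).
\]

\begin{lem}\label{lem:couple}
The model can be realised together with i.i.d.\ copies $\omega'_1,\dots,\omega_n'$ of $\omega$ so that, with $S_n'\psi=n^{-1/2}\sum_j\tilde\psi(\omega'_j)$, every Borel $\psi$ with $|\psi|\le1$ satisfies
\[
\|S_n\psi-S_n'\psi\|_4\le Cn^{-1/6}.
\]
Moreover $\|S_n\psi\|_4\le C$, $|\Var S_n\psi-\V(\psi)|\le Cn^{-1/6}$ and $|E\psi(\omega_1)-E\psi|\le C/n$.
\end{lem}

\begin{proof}
Take $J_1,J_2,\dots$ uniform on $\{1,\dots,n\}$ and $m'\sim\mathrm{Poisson}(np)$, independent of each other and of all $(B_j,X_j,Y_j)$. Let $m=\sum_jB_j$ and
\[
M_j(t)=\#\{l\le t:J_l=j\},\qquad\Psi(t)=\sum_j\psi(M_j(t),B_j,X_j,Y_j).
\]
The vectors $\omega'_j=(M_j(m'),B_j,X_j,Y_j)$ are i.i.d.\ copies of $\omega$. Give the $l$th record with $B_j=1$ the source $J_l$; if this is the record itself, draw again uniformly among the others. This realises $\tau$. The number of redraws is $\mathrm{Bin}(n,p/n)$, so $\|\sum_j\psi(\omega_j)-\Psi(m)\|_4\le C$.

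Let $\nabla\psi$ be the forward difference of $\psi$ in its first argument, and put
\[
A(t)=\frac1n\sum_j\nabla\psi(M_j(t),B_j,X_j,Y_j),\qquad L(t)=\Psi(t)-\sum_{r<t}A(r).
\]
Then $L$ is a martingale with increments bounded by $4$, and $|A(t)-A(t')|\le4|t-t'|/n$. The Poisson identity $E[Mh(M)]=pEh(M+1)$ gives $E\nabla\psi=\beta(\psi)=:\beta$. Now
\[
|\Psi(m)-\Psi(m')-\beta(m-m')|\le|L(m)-L(m')|+|m-m'|\Big(|A(m')-\beta|+\frac{4|m-m'|}n\Big).
\]
The last term has bounded $L^4$ norm, since $\|m-m'\|_8\le C\sqrt n$ and $\|A(m')-\beta\|_8\le C/\sqrt n$. Outside an event of probability at most $C\exp(-n^{1/3}/C)$, both $m$ and $m'$ lie in the window $|t-np|\le n^{2/3}$. The oscillation of $L$ on this window has $L^4$ norm at most $Cn^{1/3}$, by the inequalities of Doob and Azuma. On the exceptional event, use $|L(m)-L(m')|\le4|m-m'|$ and the Cauchy--Schwarz inequality.

Since $m'-m=\sum_j(M_j(m')-B_j)$, we have shown that
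\[
\Big\|\sum_j\psi(\omega_j)-\sum_j\big\{\psi(\omega_j')-\beta(M_j(m')-B_j)\big\}\Big\|_4\le Cn^{1/3}.
\]
Centring at most doubles this norm. This proves the first claim, and the next two follow from it. The last holds because the components of $\omega_1$ are independent and $M_1$ is within $C/n$ of $\mathrm{Poisson}(p)$ in total variation.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{th:main}}}
\begin{proof}
(i) Let $R=(R_1,\dots,R_k)$. On $\Ev$, for $i\ge1$,
\begin{align*}
E[nU_i\mid\tau,R]={}&\big\{\#\{j:M_j=1\}-c_1(N-k)\big\}\,Eb_i(X)
+\sum_{l\le k}(1-B_{D_l}-\gamma_l)Kb_i(R_l)\\
&+\Big\{\#\{j:B_j=0\}-\sum_{l\le k}(1-B_{D_l})-c_2(N-k)\Big\}\,Eb_i(W).
\end{align*}
For every $\tau$ in $\Ev$, the conditional law of $R$ is $G^{\otimes k}$. So $\tau$ and $R$ are independent given $\Ev$. By the choice of the constants, $E[U_i\mid\Ev,R]=0$, and the same holds for $U_0$. As $\hat\theta(x)$ is a bounded function of $R$, we get $ET^*(x)=ET_0(x)=G(x)$.

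(ii) Let $n$ be large. The fourth moment bound of Lemma \ref{lem:couple} gives $P[\Ev^c]\le C/n^2$. Hence $E[N\mid\Ev]=n\kappa+O(1)$, $c_1=s/\kappa+O(k/n)$ and $c_2=q/\kappa+O(k/n)$. On $\Ev$ it follows that $|nU_i-\sum_ju_i(\omega_j)|\le Ck$. Thus
\begin{equation}\label{approx}
|\sqrt nU_i-S_nu_i|\le Cn^{-1/6}\ \text{ on }\Ev,\qquad
|\sqrt n(T_0(x)-G(x))-S_n\psi_x|\le Cn^{-1/2}.
\end{equation}

Let $\theta(x)$ and $m_n(G,x)$ be the minimiser and the minimum of \eqref{ridge} with $G$ in place of $G_k$. With $\Sigma=(\V(u_i,u_j))_{i,j}$ and $\eta(x)=(\V(\psi_x,u_i))_i$,
\[
\theta(x)=(\Sigma+I/d)^{-1}\eta(x),\qquad m_n(G,x)=\V(\psi_x)-\eta(x)^\top\theta(x).
\]
The inverse has norm at most $d$, so $|\theta(x)|\le Cd^{3/2}$. By \eqref{form}, $\V(\psi_x)$ and the entries of $\Sigma$ and $\eta(x)$ are fixed polynomials in integrals $\int g\,dG$ and $\int_{(-\infty,x]}g\,dG$, where $|g|\le C$ and $g$ does not depend on $G$ or $x$. Given $\Ev$, symmetrisation and Doob's inequality give
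\[
\Big\|\sup_x\Big|\int_{(-\infty,x]}g\,d(G_k-G)\Big|\,\Big\|_4\le Ck^{-1/2}.
\]
The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ then yields
\[
\big\|\I_\Ev\sup_x|\hat\theta(x)-\theta(x)|\,\big\|_4\le Cd^4k^{-1/2},
\]
and so $\hat V(x)-m_n(G,x)\to0$ in probability. Combine this bound with \eqref{approx}, $\|S_nu_i\|_4\le C$, $P[\Ev^c]\le C/n^2$ and the Cauchy--Schwarz inequality. Since $d$ is logarithmic in $n$, we obtain, uniformly in $G$,
\begin{equation}\label{linear}
\Big\|\sup_x\big|\sqrt n(T^*(x)-G(x))-S_n\phi_{n,x}\big|\Big\|_2\to0,\qquad\phi_{n,x}=\psi_x-\theta(x)^\top u .
\end{equation}
As $|\phi_{n,x}|\le Cd^2$, Lemma \ref{lem:couple} gives, again uniformly in $G$,
\begin{equation}\label{risk}
n\Var T^*(x)=\V(\phi_{n,x})+o(1),\qquad V_G(x)\le\V(\phi_{n,x})\le m_n(G,x).
\end{equation}
The span of the $b_i$ is dense in $L^2(G+G_*)$. By Jensen's inequality, $b\mapsto u[b]$ is continuous from this space to $L^2(\omega)$. So the infimum \eqref{bound} is approached by finite combinations of the $u_i$. For each fixed combination the penalty in \eqref{ridge} tends to zero. Hence $m_n(G,x)\to V_G(x)$, which proves (ii).

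(iii) Let $e_x$ be the residual of $\tilde\psi_x$ after orthogonal projection on the closed span of all the $\tilde u_i$. Then $Ee_x^2=V_G(x)$, and
\[
\|\tilde\phi_{n,x}-e_x\|_2^2=\V(\phi_{n,x})-V_G(x)\to0 .
\]
By \eqref{linear} and Lemma \ref{lem:couple}, $\sqrt n(T^*(x)-G(x))=n^{-1/2}\sum_je_x(\omega_j')+o_P(1)$. This gives the finite dimensional limits.

It remains to prove asymptotic equicontinuity of $S_n\phi_{n,x}$ for the semimetric $|G(x)-G(y)|$. For
\[
S_n\psi_x=\frac{N}{\kappa\sqrt n}\,(G_N(x)-G(x))+\frac{G(x)-1/2}\kappa\,S_nu_0
\]
this follows from Donsker's theorem, applied given $N$. In $\theta(x)^\top S_nu$ we may replace $S_n$ by $S'_n$, with a uniform error $O_P(d^2n^{-1/6})$. For $x<y$, put $t=G(y)-G(x)$, $\vartheta=\theta(y)-\theta(x)$ and $\zeta=\vartheta^\top u$. Each entry of $\eta(y)-\eta(x)$ is bounded by $Ct$, so $|\zeta|\le Cd^2t$. Also
\[
\V(\zeta)\le\vartheta^\top(\Sigma+I/d)\vartheta=\V(\zeta,\psi_y-\psi_x),
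\]
so $\V(\zeta)\le\V(\psi_y-\psi_x)\le Ct$. Therefore
\[
E(S_n'\zeta)^4\le3\V(\zeta)^2+Cd^8t^4/n\le Ct^2 .
\]
The process $\theta(x)^\top S_n'u$ is a continuous function of $G(x)$, and Kolmogorov's tightness criterion finishes the proof of (iii).

(iv) Since $\sup_x|T^*(x)-G(x)|=O_P(n^{-1/2})$ and $G$ is monotone with $G'(\xi_\alpha)>0$, we have $\hat\xi_\alpha-\xi_\alpha=O_P(n^{-1/2})$. By (iii), uniformly for bounded $t$,
\[
\sqrt n\big(T^*(\xi_\alpha+t/\sqrt n)-\alpha\big)=\sqrt n(T^*(\xi_\alpha)-\alpha)+tG'(\xi_\alpha)+o_P(1).
\]
Hence $\sqrt n(\hat\xi_\alpha-\xi_\alpha)=-\sqrt n(T^*(\xi_\alpha)-\alpha)/G'(\xi_\alpha)+o_P(1)$.
\end{proof}

Two more lemmas prepare the lower bounds. Let $\A$ be the space of functions
\begin{equation}\label{additive}
\phi=c+\I\{M\ge2\}a(M,X)+\I\{M=1\}b(X)+(1-B)b(W)
\end{equation}
in which every term is square integrable. The sum of such a function over the individuals can be computed from $Z$. The space $\A$ is closed in $L^2(\omega)$. Indeed, the events $(M,B)=(0,1)$, $(0,0)$, $(1,1)$ and $\{M\ge2,B=1\}$ control, in turn, $c$, the norm of $b$ in $L^2(G_*)$, its norm in $L^2(G)$, and the norm of $a$.

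The space $\A$ contains $1$ and $M-B$, on which $\V$ vanishes. The map $\psi\mapsto\tilde\psi$ is a bounded projection of $L^2(\omega)$ onto $\{1,M\}^\perp$, and it sends $\A$ onto $\A_0=\A\cap\{1,M\}^\perp$.

\begin{lem}\label{lem:reduce}
Let $\phi\in\A$ be such that $E[\phi\mid X]-f$ is constant. Let $\rho$ be the residual of $\I\{M\ge2\}a(M,X)$ after orthogonal projection on the functions $\I\{M\ge2\}(\bar a(X)+c'M)$, with $\bar a\in L^2(G)$ and $c'\in\mathbb R$. Then $\V(\phi)\ge V_G(x)+E\rho^2$.
\end{lem}

\begin{proof}
The residual is a function of $(M,X)$ that vanishes for $M\le1$, with $E[\rho\mid X]=0$ and $E[\rho M]=0$. So it is orthogonal to $1$, $M$, $B$ and $\phi-\rho$. Thus $\V(\phi)=\V(\phi')+E\rho^2$, where $\phi'=\phi-\rho-c'(M-B)$. After adding a constant we have $E[\phi'\mid X]=f$. The function $\phi'$ has the form \eqref{additive}, with new $c,a,b$, and its $a$ depends on $X$ only. Hence $c+(\kappa a+sb+qKb)(X)=f$, that is,
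\[
\phi'=\psi_x-\kappa^{-1}(c-\tfrac12)u_0+u[b].
\]
Approximating $b$ by bounded functions gives $\V(\phi')\ge V_G(x)$.
\end{proof}

The next lemma is the main step. It says that every statistic correlates with sums over individuals as if it were of the form \eqref{additive}.

\begin{lem}\label{lem:switch}
Let $Q$ have a density, and let $F_n=F_n(Z)$ satisfy $\Var F_n\to v<\infty$ along a sequence of values of $n$. Then there is $\phi\in\A_0$ with $E\phi^2\le v$ such that, along a subsequence,
\[
\Cov(F_n,S_n\psi)\to\V(\phi,\psi)\quad\text{for every bounded }\psi.
\]
\end{lem}

\begin{proof}
Relabelling the individuals preserves the model and $S_n\psi$. So averaging $F_n$ over permutations of its arguments keeps the covariances and does not increase the variance. We may thus assume that $F_n$ is symmetric and centred, with $\limsup\Var F_n\le v$.

By Lemma \ref{lem:couple}, $\limsup|E[F_nS_n\psi]|\le\sqrt v\,\|\tilde\psi\|_2$. A diagonal argument over a countable $L^2$-dense set gives a subsequence along which $\ell(\psi)=\lim E[F_nS_n\psi]$ exists for all bounded $\psi$. By the Riesz theorem there is $\phi\in\{1,M\}^\perp$ with $E\phi^2\le v$ and
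\begin{equation}\label{riesz}
\ell(\psi)=E[\phi\tilde\psi]=E[\phi\psi]+\beta(\psi)E[\phi B].
\end{equation}
We must show that $\phi\in\A$.

Write $\pi_m=P[M=m]$, $I^{m,e}=\I\{M=m,B=e\}$ and $I_j^{m,e}=I^{m,e}(\omega_j)$. For bounded $h_1,h_2$, expanding the two sums about their means gives
\begin{equation}\label{product}
n^{-3/2}E\Big[F_n\sum_{j,l}h_1(\omega_j)h_2(\omega_l)\Big]\longrightarrow\ell(h_1Eh_2+h_2Eh_1).
\end{equation}
Indeed, the constant term drops out because $EF_n=0$, and $n^{-1/2}S_nh_1\,S_nh_2\to0$ in $L^2$ by the fourth moment bound.

\medskip\noindent\emph{Step 1: values that are not released.} Let $\mathcal G$ be generated by $M$, $B$, $X\I\{M\ge1\}$ and $(1-B)W$. Let $\psi$ be bounded with $E[\psi\mid\mathcal G]=0$. Condition on $\tau$ and on all $X_j\I\{M_j\ge1\}$ and $(1-B_j)W_j$. This determines $Z$ and leaves each $\psi(\omega_j)$ with mean zero. So $\ell(\psi)=0$. Also $\beta(\psi)=0$, and \eqref{riesz} gives $E[\phi\psi]=0$. Hence $\phi$ is $\mathcal G$-measurable, and we may write
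\begin{equation}\label{visible}
\phi=c+I^{0,0}a_0(W)+\sum_{m\ge1}\big\{I^{m,1}a_m(X)+I^{m,0}\chi_m(X,W)\big\}.
\end{equation}

\medskip\noindent\emph{Step 2: breaking a hidden pair.} We show that $\chi_m(X,W)=a_m(X)+a_0(W)$ for $m\ge1$. Since $Q$ has a density, the law of $(X,W)$ has a density $\Lambda$ with respect to $G\otimes G_*$. Take a bounded function $g$ of two variables such that $w=g\Lambda$ is bounded too.

Fix $j\ne l$, and consider a map $\tau$ with $I_j^{m,0}=I_l^{0,1}=1$ and $\tau(l)\ne j$. Redirect to $l$ the $m$ records that copy $j$. This is a probability preserving bijection onto the maps with $I_j^{0,0}=I_l^{m,1}=1$. Before the change, $Z$ is a function of $(X_j,W_j)$ and of the values of the individuals other than $j,l$. After it, $Z$ is the same function with $(X_l,W_j)$ in place of $(X_j,W_j)$, and $(X_l,W_j)$ has law $G\otimes G_*$. Therefore
\begin{equation}\label{switch1}
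E\big[F_nI_j^{m,0}I_l^{0,1}\I\{\tau(l)\ne j\}g(X_j,W_j)\big]=E\big[F_nI_l^{m,1}I_j^{0,0}w(X_l,W_j)\big].
\end{equation}
Both sides vanish for $j=l$. Sum over $j,l$ and divide by $n^{3/2}$. Removing the factor $\I\{\tau(l)\ne j\}$ changes at most $n$ terms of the random sum, so it does not affect the limit.

Put $\bar g=Eg(X,W)$, $w_1(X)=E[g(X,W)\mid X]$ and $w_2(W)=E[g(X,W)\mid W]$. Then
\[
w(y,z)=w_1(y)+w_2(z)-\bar g+w_{12}(y,z),
\]
where $w_{12}$ is bounded and integrates to zero in each variable under $G\otimes G_*$. Given $\tau$, the terms $I_l^{m,1}I_j^{0,0}w_{12}(X_l,W_j)$ are orthogonal, because the two index sets are disjoint. Their sum has $L^2$ norm $O(n)$ and is negligible. Applying \eqref{product} to the remaining terms, we find $\ell(\psi)=0$ for
\[
\psi=\pi_0p\,I^{m,0}g(X,W)+\pi_mq\,I^{0,1}\bar g-\pi_0q\,I^{m,1}w_1(X)-\pi_mp\,I^{0,0}w_2(W).
\]
For any square integrable function of the form \eqref{visible},
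\[
E[\phi\psi]=\pi_0\pi_mpq\,E\big[g(X,W)\{\chi_m(X,W)-a_m(X)-a_0(W)\}\big].
\]
Used with $1$ and with $M$ in place of $\phi$, this formula gives $\beta(\psi)=0$. By \eqref{riesz}, its right side is then zero for our $\phi$. Every bounded $g$ supported on a set $\{\Lambda\le r\}$ is allowed, so the claim follows.

\medskip\noindent\emph{Step 3: exchanging an exact value and a noisy value.} Let $\nu=G\wedge G_*$ be the largest measure below both laws. We show that $a_1=a_0$ $\nu$-almost everywhere. For bounded $g$ on $\mathbb R$, put $g_1=g\,d\nu/dG$, $g_0=g\,d\nu/dG_*$ and $\bar g=\int g\,d\nu$.

Fix $j$, and consider a map $\tau$ with $I_j^{1,1}=1$ and $\tau(\tau(j))\ne j$. Let $i$ be the record that copies $j$, and let $l=\tau(j)$. Then $i,j,l$ are distinct. Define $\tau'$ by $\tau'(i)=l$ and $\tau'(j)=j$, leaving the other sources unchanged. The correspondence $\tau\mapsto(\tau',i)$ is a bijection onto the pairs in which $\tau'$ has $I_j^{0,0}=1$ and $B_i=1$. The ratio of the probabilities of $\tau$ and $\tau'$ is $p/((n-1)q)$.

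Under $\tau$ we have $(Z_i,Z_j)=(X_j,X_l)$, and under $\tau'$ we have $(Z_i,Z_j)=(X_l,W_j)$. The other entries agree and do not involve individual $j$. Since $F_n$ is symmetric and $g_1\,dG=g_0\,dG_*$,
\begin{equation}\label{switch2}
E\big[F_nI_j^{1,1}\I\{\tau(\tau(j))\ne j\}g_1(X_j)\big]=\frac p{(n-1)q}\sum_iE\big[F_nI_j^{0,0}g_0(W_j)B_i\big].
\end{equation}
Sum over $j$ and divide by $\sqrt n$. The number of two-cycles of $\tau$ has mean $\binom n2p^2/(n-1)^2\le1$. Its second moment is at most $2$, because two distinct two-cycles are either independent or incompatible. So the factor $\I\{\tau(\tau(j))\ne j\}$ may be removed in the limit. By \eqref{product}, $\ell(\psi)=0$ for
\[
\psi=I^{1,1}g_1(X)-\frac{p^2}qI^{0,0}g_0(W)-p\pi_0\bar g\,B .
\]
Using $\pi_1=p\pi_0$, we compute
\[
\beta(\psi)=p\pi_0\bar g,\qquad E[\phi\psi]=p^2\pi_0\int g\,(a_1-a_0)\,d\nu-p\pi_0\bar g\,E[\phi B].
\]
The terms with $E[\phi B]$ cancel in \eqref{riesz}. Hence $\int g\,(a_1-a_0)\,d\nu=0$ for every bounded $g$, which proves the claim.

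\medskip
Finally, let $b=a_1$ on $\{dG/d(G+G_*)>0\}$ and $b=a_0$ elsewhere. By Step 3, $b(X)=a_1(X)$ and $b(W)=a_0(W)$ almost surely. By Step 2, \eqref{visible} now has the form \eqref{additive}.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{th:lower}}}
\begin{proof}
(i) Suppose that $v=\liminf n\Var_GT^{(n)}$ is finite. Apply Lemma \ref{lem:switch} to $F_n=\sqrt n\,T^{(n)}$, along a sequence attaining $v$. Let $h$ be bounded with $Eh(X)=0$, and let $dG^t=(1+th)\,dG$ for small $t$. Unbiasedness says that
\[
E\Big[T^{(n)}\prod_j(1+th(X_j))\Big]=G(x)+tE[fh(X)].
\]
Comparing the coefficients of $t$ gives $\Cov(F_n,S_nh(X))=E[fh(X)]$. In the limit, $E[\phi h(X)]=E[fh(X)]$ for all such $h$, so $E[\phi\mid X]=f-G(x)$. By Lemma \ref{lem:reduce}, $v\ge E\phi^2=\V(\phi)\ge V_G(x)$.

\medskip
For (ii) and (iii) we first bound the Fisher information of a submodel. Let $h_1(X)$ and $h_2(Y)$ be bounded and centred. For small $t$, put $dG^t=(1+th_1)\,dG$, $dQ^t=(1+th_2)\,dQ$ and
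\[
\zeta_t=\frac{h_1(X)}{1+th_1(X)}+\frac{h_2(Y)}{1+th_2(Y)}.
\]
A subscript $t$ on $E$, $\Var$, $\Cov$ and $\V$ refers to $(G^t,Q^t)$. The likelihood ratio of $Z$ with respect to $t=0$ is
\[
E\Big[\prod_j(1+th_1(X_j))(1+th_2(Y_j))\ \Big|\ Z\Big],
\]
a polynomial in $t$ with bounded coefficients that is bounded away from zero for each $n$. The score is $\sqrt nF_{n,t}$, with $F_{n,t}=E_t[S_n\zeta_t\mid Z]$. So the Fisher information is $nI_n(t)$, where
\[
I_n(t)=\Var_tF_{n,t}=\Cov_t(F_{n,t},S_n\zeta_t)\le E_t\zeta_t^2 .
\]

The space $\A$ does not depend on $t$, and $\V_t$ vanishes on $1$ and $M-B$. Let $\A_0$ refer to $t=0$, and put $\bar I(t)=\limsup_nI_n(t)$. Lemma \ref{lem:switch}, applied under $(G^t,Q^t)$, gives $\phi\in\A$ with $\V_t(\phi)\le\bar I(t)=\V_t(\phi,\zeta_t)$. Hence
\[
\bar I(t)\le J(t):=\sup_{\phi\in\A_0,\ \|\phi\|_2=1}\frac{\V_t(\phi,\zeta_t)^2}{\V_t(\phi)} .
\]
The law of $\omega$ at $t$ has density $1+O(t)$, uniformly, with respect to its law at $0$. So $\V_t(\phi)=1+O(t)$ and $\V_t(\phi,\zeta_t)=E[\phi\zeta_0]+O(t)$, uniformly over these $\phi$. Thus $J(t)\to\|\Pi\zeta_0\|_2^2$ as $t\to0$, where $\Pi$ is the orthogonal projection on $\A_0$.

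Let $\lambda$ be a smooth density on $[-\epsilon,\epsilon]$ that vanishes at the end points and has finite Fisher information $I(\lambda)$. The van Trees inequality \cite{GL} states that every estimator $T$ satisfies
\[
\int E_t(T-G^t(x))^2\lambda(t)\,dt\ge\frac{(E[fh_1(X)])^2}{n\int I_n(t)\lambda(t)\,dt+I(\lambda)} .
\]
Let $v$ be the lower limit of $n$ times the minimax risk over a class that contains $(G^t,Q^t)$ for all small $t$. We may assume $v<\infty$. Let $n\to\infty$, using the reverse Fatou lemma, and then $\epsilon\to0$. We obtain
\begin{equation}\label{dual}
(E[fh_1(X)])^2\le v\,\|\Pi(h_1(X)+h_2(Y))\|_2^2 .
\end{equation}

We now use the standard duality of information bounds (compare \cite{vdV}). Suppose that \eqref{dual} holds on a linear space of pairs $(h_1,h_2)$. Then $\Pi(h_1(X)+h_2(Y))\mapsto E[fh_1(X)]$ is a well defined linear functional of norm at most $\sqrt v$. By the Riesz theorem there is $\phi\in\A_0$ such that, for all these pairs,
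\begin{equation}\label{repr}
E\phi^2\le v,\qquad E[\phi\,(h_1(X)+h_2(Y))]=E[fh_1(X)].
\end{equation}

\medskip
(ii) Here $h_2=0$ and $h_1$ is arbitrary. So $E[\phi\mid X]=f-G(x)$, and Lemma \ref{lem:reduce} gives $v\ge V_G(x)$. For the attainment, fix a finite combination $\phi=\psi_x-\sum_i\theta_iu_i$. Since \eqref{risk} is uniform in the distribution,
\[
\limsup_n\sup_{H\in\mathcal N_\delta}nE_H(T^*(x)-H(x))^2\le\sup_{H\in\mathcal N_\delta}\V_H(\phi).
\]
The right side tends to $\V_G(\phi)$ as $\delta\to0$, and the infimum of $\V_G(\phi)$ over such $\phi$ is $V_G(x)$.

\medskip
(iii) The upper bound follows from Theorem \ref{th:ties}. For the lower bound, translate so that $x=0$, and take $G=Q=N(0,1)$. Now both $h_1$ and $h_2$ are arbitrary, so \eqref{repr} gives $E[\phi\mid X]=f-\frac12$ and $E[\phi\mid Y]=0$. By \eqref{additive}, the second relation says that $E[b(W)\mid Y]$ is constant. The Hermite polynomials satisfy $E[H_r(W/\sqrt2)\mid Y]=2^{-r/2}H_r(Y)$. Expanding $b\in L^2(G_*)$ in them shows that $b$ is constant Lebesgue almost everywhere. So on $\{M\le1\}$ the function $\phi$ depends only on $(M,B)$. Therefore
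\[
\tfrac14=E[\phi\,(f-\tfrac12)]=E[\phi\,(f-\tfrac12)\I\{M\ge2\}]\le\sqrt{v\kappa/4},
\]
which gives $v\ge1/(4\kappa)$.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{th:comp}}}
\begin{proof}
Write $g=g_x$. This function is bounded, and the series \eqref{T1} telescopes to give $pg+qKg=\I_{(-\infty,x]}$ everywhere. In particular $T_1(x)$ is unbiased under every $G$.

(i) For $i\ne j$, the conditional means of $g(Z_i)$ and $g(Z_j)$ given $\tau$ depend only on $B_i$ and $B_j$ respectively, so they are independent. The conditional covariance vanishes unless $\tau(i)=\tau(j)$. Hence
\[
\Cov(g(Z_i),g(Z_j))=\frac{(n-2)p^2}{(n-1)^2}\Var g(X)+\frac{2pq}{n-1}\Cov(g(X),g(W)),
\]
which gives the limit $V_G^{(1)}(x)$.

The function $\phi=Mg(X)+(1-B)g(W)$ belongs to $\A$, and $E[\phi\mid X]=f$. Adding a constant to $g$ changes neither $\V(\phi)$ nor $V_G^{(1)}(x)$. To compare the two we may therefore assume $Eg(X)=0$. Then $\beta(\phi)=0$, and
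\begin{align*}
\V(\phi)&=(p+p^2)Eg(X)^2+\Var((1-B)g(W))+2pq\Cov(g(X),g(W)),\\
\Var g(Z_1)&=pEg(X)^2+\Var((1-B)g(W)).
\end{align*}
So $\V(\phi)=V_G^{(1)}(x)$. The residual in Lemma \ref{lem:reduce} is
\[
\rho=\I\{M\ge2\}\,(M-E[M\mid M\ge2])\,(g(X)-Eg(X)),
\]
and that lemma gives the stated bound on $V_G^{(1)}(x)-V_G(x)$.

To see that the bound is positive, write $pg_x(z)=\I\{z\le x\}+A(x-z)$, where $A=\sum_{t\ge1}(-q/p)^t\Phi_{\sigma\sqrt t}$. The function $A$ is entire, with limits $0$ at $-\infty$ and $-q$ at $+\infty$. So every level set of $g_x$ is countable, and $\Var g_x(X)>0$ for continuous $G$. For uniform $G$, bounded convergence gives $\Var g_x(X)\to\Var g_0(X)>0$ as $x\downarrow0$, while $V_G(x)\to0$ by \eqref{crude}.

(ii) Let $F$ be the difference of two bounded symmetric unbiased statistics, and let $\bar F(x_1,\dots,x_n)$ be the mean of $F(Z)$ when the true values are $x_1,\dots,x_n$. For $G=\sum_iw_i\delta_{x_i}$, the mean $E_GF(Z)$ is a homogeneous polynomial in the weights. It vanishes on the simplex, and hence identically. Its coefficient of $w_1\cdots w_n$ is $n!\,\bar F(x_1,\dots,x_n)$. Thus $\bar F\equiv0$.

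By inclusion and exclusion, $F(z)=\sum_{S\subset\{1,\dots,n\}}F_{|S|}(z_S)$, where each $F_r$ is bounded, symmetric, and zero when one of its arguments is zero. Suppose $F\not\equiv0$, and let $r$ be the largest index with $F_r\not\equiv0$. Then $r\ge1$, since $\bar F\equiv0$. Let $\mathcal D$ be the mixed difference in $x_1,\dots,x_r$ with steps $t_1,\dots,t_r$.

Given $\tau$, the mean of $F_{|S|}(Z_S)$ depends only on the $x_j$ with $j\in\tau(S)$. So $\mathcal D$ annihilates it unless $\tau$ maps $S$ bijectively onto $\{1,\dots,r\}$. In that case the mean is $(\prod_{i\in A}K_i)F_r(x_1,\dots,x_r)$, where $A$ is the set of fixed points of $\tau$ in $S$ and $K_i$ is $K$ acting on the $i$th variable. Therefore
\[
0=\mathcal D\bar F=\Big(\sum_{A\subset\{1,\dots,r\}}\mu_A\prod_{i\in A}K_i\Big)\mathcal DF_r
\]
with all $\mu_A\ge0$. Also $\mu_\emptyset>0$, because $\tau$ is a cyclic permutation with positive probability.

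The characteristic function of $Q$ takes values in $(0,1]$. By Wiener's lemma, $z\delta_0-Q$ has a convolution inverse among finite complex measures for $z\notin[0,1]$. So the commuting operators $K_i$ on bounded Borel functions have spectra in $[0,1]$. By Gelfand theory, the operator in parentheses has its spectrum in $[\mu_\emptyset,\infty)$, and it is invertible. Hence $\mathcal DF_r\equiv0$. Evaluating at the origin gives $F_r(t_1,\dots,t_r)=0$ for all $t_1,\dots,t_r$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DR} T. Dalenius, S. P. Reiss. \emph{Data-swapping: a technique for disclosure control}, 1982, Journal of Statistical Planning and Inference 6, pp. 73--85.

\bibitem{F} W. A. Fuller. \emph{Masking procedures for microdata disclosure limitation}, 1993, Journal of Official Statistics 9, pp. 383--406.

\bibitem{GR} D. Ghatak, B. K. Roy. \emph{Conditional masking to numerical data}, 2018, arXiv:1807.05035.

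\bibitem{H} C. H. Hesse. \emph{Deconvolving a density from partially contaminated observations}, 1995, Journal of Multivariate Analysis 55, pp. 246--260.

\bibitem{LW} O. V. Lepski, T. Willer. \emph{Estimation in the convolution structure density model. Part I: oracle inequalities}, 2017, arXiv:1704.04418.

\bibitem{DGJ} I. Dattner, A. Goldenshluger, A. Juditsky. \emph{On deconvolution of distribution functions}, 2011, Annals of Statistics 39, pp. 2477--2501.

\bibitem{K1} H. Kaiser. \emph{Deconvolution of arbitrary distribution functions and densities}, 2025, arXiv:2510.04742.

\bibitem{K2} H. Kaiser. \emph{Deconvolution of distribution functions without integral transforms}, 2025, arXiv:2510.25916.

\bibitem{DG} M. H. DeGroot, P. K. Goel. \emph{Estimation of the correlation coefficient from a broken random sample}, 1980, Annals of Statistics 8, pp. 264--278.

\bibitem{BH} Z. Bai, T. Hsing. \emph{The broken sample problem}, 2005, Probability Theory and Related Fields 131, pp. 528--552.

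\bibitem{JWX} S. Jiao, Y. Wu, J. Xu. \emph{The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions}, 2025, arXiv:2503.14619.

\bibitem{HLP} Z. Harchaoui, L. Liu, S. Pal. \emph{Asymptotics of entropy-regularized optimal transport via chaos decomposition}, 2020, arXiv:2011.08963.

\bibitem{MW} B. D. McKay, N. C. Wormald. \emph{Uniform generation of random regular graphs of moderate degree}, 1990, Journal of Algorithms 11, pp. 52--67.

\bibitem{PS} F. Portier, J. Segers. \emph{Monte Carlo integration with a growing number of control variates}, 2019, Journal of Applied Probability 56, pp. 1168--1186.

\bibitem{AW} A. N. Avramidis, J. R. Wilson. \emph{A splitting scheme for control variates}, 1993, Operations Research Letters 14, pp. 187--198.

\bibitem{M} P. Massart. \emph{The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality}, 1990, Annals of Probability 18, pp. 1269--1283.

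\bibitem{Ho} L. Holst. \emph{A unified approach to limit theorems for urn models}, 1979, Journal of Applied Probability 16, pp. 154--162.

\bibitem{GL} R. D. Gill, B. Y. Levit. \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, 1995, Bernoulli 1, pp. 59--79.

\bibitem{vdV} A. W. van der Vaart. \emph{On differentiable functionals}, 1991, Annals of Statistics 19, pp. 178--204.

\end{thebibliography}
\end{document}
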